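\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{How Far Can You Scale Your EMA?\\ A Sharp Threshold for Noisy Non-Convex SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
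Scaling rules let a training run be repeated in fewer, larger steps. When the batch size grows by a factor $\kappa$, the SGD learning rate $\eta$ becomes $\kappa\eta$, and the momentum $\rho$ of an Exponential Moving Average (EMA) of the model becomes $\rho^\kappa$. The existing guarantee for this recipe concerns a fixed time horizon and does not say how large $\kappa$ may be. We prove a guarantee for non-convex student--teacher training whose error is polynomial in the horizon. It assumes a Lipschitz mean gradient and bounded, mean-square H\"older minibatch noise that is present in the unstable directions. We then determine the worst-case limit of the recipe, for full-rank noise and a teacher that raises the loss by a bounded amount per EMA horizon. A run of $N$ steps spanning $M=N\log(1/\rho)$ horizons is reproduced in law, to accuracy $\sqrt\eta$, when $\kappa\ll(\eta(1+M))^{-1/2}$. This threshold is sharp up to constants when $T=\eta N$ is large, $M\le T$ and $\eta T^2\ll1+M$. Finally, once a run has settled near a linearly stable equilibrium, $\kappa$ can be raised to order $1/\eta$. On an explicit loss and initialization, this progressive schedule preserves the final model, while constant scalings between the orders $\eta^{-1/2}$ and $1/\eta$ end in the wrong basin.
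\end{abstract}

\section{Introduction}

A training recipe is expensive to tune, so one would like to move it to more hardware without changing the model that it produces. Many recipes contain a \emph{model EMA}, which is used for inference or as the teacher in semi-supervised and self-supervised learning \citep{tarvainen,grill}. We study these recipes under Stochastic Gradient Descent (SGD).

\begin{definition}[Base Run]
Let $z=(\theta,\zeta)\in\R^d\times\R^d$ hold the student and its EMA, and let $g(z;\xi)$ be the student's gradient on a minibatch $\xi\sim P$. Given $\eta>0$, $\rho\in(0,1)$, a fixed start with $\zeta_0=\theta_0$, and independent minibatches $\xi_0,\dots,\xi_{N-1}$,
\begin{equation}\label{eq:base}
\theta_{n+1}=\theta_n-\eta\,g(z_n;\xi_n),\qquad \zeta_{n+1}=\rho\,\zeta_n+(1-\rho)\,\theta_n .
\end{equation}
The \emph{training time} is $T=\eta N$, the \emph{number of EMA horizons} is $M=N\log(1/\rho)$, and $\beta=M/T$.
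\end{definition}

To use $\kappa$ minibatches per step, one multiplies the learning rate by $\kappa$ \citep{goyal} and applies the \emph{EMA Scaling Rule} $\hat\rho=\rho^\kappa$ of \citet{busbridge}. Those authors also let $\kappa$ grow during training, which they call \emph{Progressive Scaling}.

\begin{definition}[Scaled Run]
Fix positive integers $\kappa_0,\dots,\kappa_{S-1}$, and put $n_k=\sum_{j<k}\kappa_j$, with $n_S\le N$. Starting from $\hat z_0=z_0$,
\begin{equation}\label{eq:scaled}
\hat\theta_{k+1}=\hat\theta_k-\eta\sum_{n=n_k}^{n_{k+1}-1}g(\hat z_k;\xi_n),\qquad
\hat\zeta_{k+1}=\rho^{\kappa_k}\hat\zeta_k+(1-\rho^{\kappa_k})\,\hat\theta_k .
\end{equation}
\emph{Constant scaling} by $\kappa$ means $\kappa_k=\kappa$ and $S=\lfloor N/\kappa\rfloor$.
\end{definition}

\citet{busbridge} justify their rule through a Stochastic Differential Equation (SDE). For fixed $T$ and $\kappa$, they bound the difference between smooth statistics of the two runs by $c\eta$. In arguments of this type $c$ grows exponentially with $T$, so the bound is informative only for $T=O(\log(1/\eta))$. In their experiments the rule holds over entire runs and fails at large $\kappa$, and the failure is often repaired by keeping the batch small early in training. This leaves three questions. Why does the rule last so long? Where does it stop working? Why does Progressive Scaling help? We make the following contributions.

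\begin{enumerate}[leftmargin=0.75cm]
\item We prove that the rule holds over polynomially long horizons, for non-convex and non-gradient dynamics, when the minibatch noise is bounded and covers the unstable directions (Theorem~\ref{thm:main}). The result is non-asymptotic and allows any fixed schedule. The noise may be discrete, state-dependent and singular, and the minibatch gradients may be discontinuous.
\item We determine the worst-case limit of constant scaling. For full-rank noise and bounded teacher work, in the range $1\ll T$, $M\le T$, $\eta T^2\ll1+M$, the threshold for reproducing a run to accuracy $\sqrt\eta$ is, up to constants,
\begin{equation}\label{eq:critical}
\kappa_\star=\frac1{\sqrt{\eta\,(1+M)}}
\end{equation}
(Theorem~\ref{thm:critical}). The length of the run enters only through the number of EMA horizons.
\item We prove that a run with bounded gradients and covering noise can switch to $\kappa$ of order $1/\eta$ after it has settled near a linearly stable equilibrium (Theorem~\ref{thm:progressive}). We give an example where this squares the speed-up available to constant scaling, and where the rule fails by time $O(\log(1/\eta))$ if the noise is removed (Theorem~\ref{thm:example}).
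\end{enumerate}
Limitations are collected in Appendix~\ref{app:limits}. The remaining appendices contain the proofs.

\section{The EMA Scaling Rule over long horizons}

\subsection{Background and an informal discussion}

Two non-convex runs that see the same data can separate exponentially fast. A scaling rule should therefore be judged by the distribution of the runs that it produces.

\begin{definition}[Scaling Error]
The scaling error at accuracy $\delta$ is
\[
\Err(\delta)=\inf\ \Pp\Big(\max_{k\le S}\|\hat z_k-z_{n_k}\|>\delta\Big),
\]
where the infimum is over all couplings of the base run and the scaled run.
\end{definition}
If $\Err(\delta)$ is small, the two runs produce the same checkpoints with nearly the same probabilities, up to a displacement $\delta$. The natural accuracy is $\delta=\sqrt\eta$, the size of the fluctuations of SGD over one unit of time.

Here is the intuition for our results. A scaled step uses gradients that are out of date by at most one step, so its drift is wrong by about $\|\hat z_{k+1}-\hat z_k\|$. The base run could have made the same error by drawing slightly unusual minibatches. Shifting the mean of one noisy gradient by $e$ costs relative entropy of order $\|e\|^2$. These costs add over time, whereas distances between trajectories compound. Their total is of order
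\begin{equation}\label{eq:Q}
Q=\sum_{k<S}\kappa_k\,\E\|\hat z_{k+1}-\hat z_k\|^2 ,
\end{equation}
which can be estimated from the scaled run alone. Under constant scaling, the drift contributes about $\kappa^2\eta\int\|\nabla_\theta f\|^2dt$ to $Q$, where $f$ is the loss. The integral is the total loss that the student removes. This is the initial loss plus whatever the moving teacher puts back, which is of order one per EMA horizon. Asking for $Q\ll1$ gives Equation~\ref{eq:critical}.

\subsection{The EMA Scaling Rule through resampling of the data}

Write $\bar g(z)=\E g(z;\xi)$, $\eps(z;\xi)=g(z;\xi)-\bar g(z)$, $\Sigma(z)=\E[\eps\eps^\top]$ and $\|u\|_\Sigma^2=u^\top\Sigma u$. Minibatches take values in a standard Borel space, and $g$ is measurable. In this section $g$ need not be a gradient.

\begin{assumption}[Regularity]\label{as:reg}
For all $z,z',\xi$ we have $\|\eps(z;\xi)\|\le\sigma$,
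\[
\|\bar g(z)-\bar g(z')\|\le L\|z-z'\|,\qquad
\E\|\eps(z;\xi)-\eps(z';\xi)\|^2\le4\sigma L\|z-z'\|+L_1^2\|z-z'\|^2 .
\]
\end{assumption}
For bounded noise, this holds with $L_1=0$ whenever $\E\|g(z;\xi)-g(z';\xi)\|\le L\|z-z'\|$. In particular, $g$ may have bounded jumps, such as those caused by a ReLU gate or a hard pseudo-label, if the probability of a jump between $z$ and $z'$ is $O(\|z-z'\|)$.

\begin{assumption}[Noise covers instability]\label{as:cover}
There are $K\ge0$, $\mu\in(0,L]$, $\nu\in[0,L]$ and $\delta_0>0$ such that, whenever $\|z-z'\|\le\delta_0$,
\[
\ip{\theta-\theta'}{\bar g(z)-\bar g(z')}+K\|\theta-\theta'\|^2_{\Sigma(z)}\ \ge\ (\mu+\nu)\|\theta-\theta'\|^2-\nu\|\zeta-\zeta'\|^2 .
\]
\end{assumption}
With $K=0$ this is a contraction condition. With $K>0$ it permits saddles, multiple basins and chaotic teacher feedback. It asks for no noise in the EMA update.

\begin{proposition}[Two sources of covering noise]\label{prop:cover}\leavevmode
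\begin{enumerate}[label=(\alph*),leftmargin=0.75cm]
\item If Assumption~\ref{as:reg} holds and $\Sigma(z)\succeq\lambda I$ for all $z$, with $\lambda>0$, then Assumption~\ref{as:cover} holds with $K=3L/\lambda$, $\mu=L$, $\nu=L/2$ and any $\delta_0$.
\item Let $h(\theta;x,m)=\sum_jm_jc_j\tanh\ip{\theta_j}{x}$, with fixed weights $\sum_j|c_j|\le1$, and consider the single-sample Mean Teacher loss
\[
\tfrac12\big(h(\theta;x,m)-y\big)^2+\tfrac12\big(h(\theta;x,m)-h(\zeta;x,m')\big)^2+\tfrac\gamma2\|\theta\|^2,\qquad0<\gamma\le1 .
\]
Suppose that $\|x\|\le1$, $|y|\le1$ and $\Var(y\mid x)\ge\lambda>0$, and that the dropout masks $m,m'$ consist of fair bits, independent of each other and of $(x,y)$. For every width and input dimension, both assumptions hold with $L=12$, $L_1=0$, $\sigma=8$, $K=35^2/(\lambda\gamma)$, $\mu=\gamma/2$, $\nu=\gamma/4$ and $\delta_0=1/2$.
\end{enumerate}
\end{proposition}
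Part (a) places no condition on the shape of the loss. In part (b), $\Sigma$ may be singular.

\begin{theorem}[Validity of the EMA Scaling Rule over long horizons]\label{thm:main}
Let Assumptions~\ref{as:reg} and~\ref{as:cover} hold. Suppose that $\eta(L^2+L_1^2)\le\mu/48$, $0<\delta\le\delta_0$ and $2K\sigma\delta\le1$. For any schedule, let $Q$ be as in Equation~\ref{eq:Q} and put
\[
\cC=\frac{15L^2}{\mu}\,Q+36\,\eta T\sigma^2\Big(\frac{16L^2}{\mu}+K\sigma^2\Big).
\]
Then
\begin{equation}\label{eq:main}
\Err(\delta)\ \le\ \sqrt{2K\cC}+\Big(1+\frac{4\beta}{\mu}\Big)\frac{\eta\,\cC}{\delta^2}.
\end{equation}
\end{theorem}
The bound contains no exponential factor, mixing time or explicit dimension. For a fixed problem with bounded gradients and fixed $\beta$, constant scaling has $Q=O(\kappa^2\eta T)$ by Lemma~\ref{lem:teacher}, and so $\Err(\sqrt\eta)=O(\kappa\sqrt{\eta T})$. At fixed $\kappa$, the rule is therefore valid for $T\ll1/\eta$. The same horizon is obtained in the large-noise regime in which the SDE is derived.

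\begin{corollary}[The SDE regime]\label{cor:sde}
Let $g=\bar g+\eta^{-1/2}\eps_0$, where $\bar g$ is bounded and Lipschitz, and $\eps_0$ is centered, bounded and mean-square Lipschitz, with uniformly positive definite covariance. Fix $\bar g$, $\eps_0$ and $\beta$. There is a constant $C$ such that constant scaling satisfies
\[
\Err(\delta)\le C\big(\sqrt{\kappa\eta T}+\kappa\eta T/\delta^2\big)\qquad\text{for all }\eta,\ \kappa,\ T\ge1\text{ and }0<\delta\le1 .
\]
\end{corollary}

A statistic that varies little between random seeds is preserved even when the first term of Equation~\ref{eq:main} is large.

\begin{corollary}[Concentrated statistics]\label{cor:conc}
In the setting of Theorem~\ref{thm:main}, let $\Phi\in[0,1]$ be a function of the $S+1$ checkpoints that is $1$-Lipschitz for the maximum of their distances. Suppose that under the base run $\E e^{t(\Phi-\E\Phi)}\le e^{s^2t^2/2}$ for all real $t$. Then the means of $\Phi$ under the two runs differ by at most $s\sqrt{8K\cC}+\delta+(1+4\beta/\mu)\eta\cC/\delta^2$.
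\end{corollary}

\section{The limits of scaling}

We now ask how large $\kappa$ can be. The answer depends on the role of the EMA and on the stage of training (Table~\ref{tab:summary}).

\begin{table}[h]
\centering\small
\caption{Order of the scaling that preserves a run with full-rank noise. The cited theorems give the full assumptions.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Setting & Range & Scaling & Theorem\\
\midrule
EMA used only for inference & $\eta T^2\ll1$ & $\eta^{-1/2}$ & \ref{thm:critical}, \ref{thm:example}\\
EMA used as a teacher & $\eta T^2\ll1+M$ & $(\eta(1+M))^{-1/2}$ & \ref{thm:critical}\\
After settling near a stable equilibrium & $T\le e^{c/\eta}$ & $\eta^{-1}$ & \ref{thm:progressive}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The critical scaling of a student--teacher run}

\begin{definition}[Bounded Problem]
For $\Lambda\ge1$, a problem is \emph{$\Lambda$-bounded} if Assumption~\ref{as:reg} holds with $L=\sigma=\Lambda$ and $L_1=0$, if $\Sigma\succeq I/\Lambda$, and if $\bar g=\nabla_\theta f$ for a continuously differentiable loss $f(\theta,\zeta)\ge0$ with
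\[
f(z_0)\le\Lambda\qquad\text{and}\qquad\ip{\nabla_\zeta f(\theta,\zeta)}{\theta-\zeta}\le\Lambda\quad\text{for all }(\theta,\zeta).
\]
\end{definition}
We call the last condition \emph{bounded teacher work}. It says that the teacher, by moving towards the student, raises the loss by at most $\Lambda$ per EMA horizon.

\begin{theorem}[Critical scaling]\label{thm:critical}
Consider constant scaling, with $T\ge1$ and $M\le T$.
\begin{enumerate}[label=(\alph*),leftmargin=0.75cm]
\item There is a constant $C_\Lambda$, polynomial in $\Lambda$, such that every $\Lambda$-bounded problem satisfies
\[
\Err(\sqrt\eta)\ \le\ C_\Lambda\sqrt{\kappa^2\eta\,(1+M)+\kappa\eta T}.
\]
If $f$ does not depend on $\zeta$, then $1+M$ can be replaced by $1$.
\item There are absolute constants $\Lambda_0,c,C>0$ with the following property. For all $\eta,\rho,N$ as above with $T\ge C$, there is a smooth $\Lambda_0$-bounded problem with $d=3$ such that, for every $\kappa\le c/\eta$,
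\[
\Err(\sqrt\eta)\ \ge\ 1-\frac{C}{\kappa^2\eta\,(1+M)}-\frac{C\,\eta T^2}{1+M}.
\]
\end{enumerate}
\end{theorem}
If $\eta T^2\le1+M$, then $\kappa\eta T\le\kappa/\kappa_\star$. So in the range $\eta T^2\ll1+M$, the worst-case error is near zero for $\kappa\ll\kappa_\star$ and near one for $\kappa_\star\ll\kappa\le c/\eta$. For a fixed EMA rate $\beta$, this range is $T\ll1/\eta$, which is every horizon for which $\kappa_\star\gg1$.

The threshold has two notable features. It is at most the square root of $1/\eta$, the order at which the scaled learning rate becomes unstable. Also, once a run spans many horizons, making the teacher four times slower doubles $\kappa_\star$.

\subsection{Progressive Scaling}

The threshold $\kappa_\star$ matters while noise can still change the outcome of training. Call $z^*$ a \emph{stable equilibrium} if the field $z\mapsto(-\bar g(z),\beta(\theta-\zeta))$ vanishes and is differentiable at $z^*$, and all eigenvalues of its Jacobian there have negative real part.

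\begin{theorem}[Validity of Progressive Scaling]\label{thm:progressive}
Fix a bounded $g$ that satisfies Assumptions~\ref{as:reg} and~\ref{as:cover}, a rate $\beta>0$, a finite set $\mathcal Z$ of stable equilibria, and $\delta>0$. There are $r,c,C>0$, independent of $\eta$, $T$ and $z_0$, with the following property. Suppose that at a step $N_*\le N$, with $T_*=\eta N_*\ge1$, the base run is within $r$ of $\mathcal Z$ with probability at least $1-p$. Scale by a divisor $\kappa_{\rm early}$ of $N_*$ for the first $N_*$ minibatches, and by $\kappa_{\rm late}\le c/\eta$ afterwards. Then
\[
\Err(\delta)\ \le\ C\kappa_{\rm early}\sqrt{\eta T_*}+p+C\,Te^{-c/\eta}.
\]
\end{theorem}

The next result shows that neither the small early batch nor the assumption on the noise can be dropped.

\begin{theorem}[Progressive Scaling can square the speed-up]\label{thm:example}
There are constants $\sigma_0,c,C>0$ and a bounded loss $f(\theta)$ on $\R^2$, with bounded Lipschitz gradient, such that the following holds for all small $\eta$. Let $g=\nabla f+\sigma\xi$, with $\xi$ uniform on the unit circle. Let $\beta=1$ and $T\ge C\log(1/\eta)$.
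\begin{enumerate}[label=(\alph*),leftmargin=0.75cm]
\item Let $\sigma=\sigma_0$ and $\theta_0=((1-\sqrt\eta)^{1/2},0)$. Every constant scaling with $C\eta^{-1/2}\le\kappa\le1/(20\eta)$ has $\Err(1/4)\ge0.9$. If $T\le e^{c/\eta}$, a two-stage schedule covers the run in at most $C(T+\eta^{-1/2}\log^{3/2}(1/\eta))$ steps and has $\Err(1/4)\le0.1$.
\item Let $\sigma=0$ and $\theta_0=((1-4\eta)^{1/2},0)$. Every constant scaling with $C\le\kappa\le1/(20\eta)$ has $\Err(1/4)=1$.
\end{enumerate}
\end{theorem}
In both parts the failure is visible in the final model: with the stated probability, the base run ends with $\|\theta\|\le1/2$ and the scaled run with $\|\hat\theta\|\ge1$. For $T\ge\eta^{-1/2}\log^{3/2}(1/\eta)$, the two-stage schedule in (a) divides the number of steps by order $1/\eta$. A constant scaling $\kappa\le1/(20\eta)$ that preserves the run divides it by at most order $\eta^{-1/2}$.

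\section{Related work}

{\bf Scaling rules from SDEs}~
The weak approximation theory of \citet{litai} underlies the analyses of scaling for SGD \citep{lima}, adaptive methods \citep{malladi} and model EMAs \citep{busbridge}. \citet{hilton} had earlier rescaled a policy EMA with the batch size. The SDE guarantees hold on a fixed horizon, where their rate in $\eta$ for smooth statistics is better than that of Corollary~\ref{cor:sde}. Our gain is in the dependence on the horizon and in the sharp dependence on $\kappa$ and $\rho$.

{\bf Long-time approximation of SGD}~
\citet{feng} obtain uniform-in-time weak errors under local strong convexity. \citet{cheng} allow non-convex losses and bounded, non-Gaussian, state-dependent noise, and theirs is the closest earlier setting. Their bound is uniform in time. It requires full-rank noise and strong convexity at large distances, and its constants are exponential in the squared size of the non-convex region divided by the SDE noise variance. For a fixed minibatch distribution, that is exponential in $1/\eta$. Relative entropy bounds that are linear in time are classical when Gaussian noise is injected \citep{dalalyan,raginsky}. They do not apply directly here, since the laws of our two runs can be mutually singular. None of these results includes an EMA teacher.

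{\bf Generalized couplings}~
The idea of steering one process towards another, and then paying for the steering in total variation, comes from the ergodic theory of stochastic equations \citep{hairer,butkovsky}. \citet{kulik} call it Control-and-Reimburse and apply it to equations with H\"older coefficients. \citet{ni} uses a related device to differentiate unstable diffusions. The proof of Theorem~\ref{thm:main} follows this strategy. Where those works shift a Brownian motion, we reweight the minibatch distribution, and the cost of the resulting resampling has to be controlled as well.

{\bf Varying the batch size during training}~
Growing batches are usually motivated by the efficiency of loss reduction \citep{smith,mccandlish,wang}. We instead ask when a given run is preserved, as \citet{busbridge} did empirically. Our lower bounds use the growth of the weight norm under a scale-invariant loss \citep{arora}, which \citet{lima} used to derive necessary conditions for linear scaling. The amplification of small noise near an unstable set is classical \citep{kifer}.

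\section{Conclusion}

When minibatch noise covers the unstable directions, the errors made by the EMA Scaling Rule accumulate additively, and the rule holds over polynomial horizons. For bounded problems, in the range of Theorem~\ref{thm:critical}, the largest safe constant scaling is of order $(\eta(1+M))^{-1/2}$ in the worst case. After a run has settled near a stable equilibrium, a scaling of order $1/\eta$ is safe. The gap between these two orders gives a rigorous reason to scale progressively.

\appendix

\section{Limitations}\label{app:limits}

The results concern SGD with a constant base learning rate, independent minibatches and bounded noise. We do not treat Adam or normalization across merged minibatches. With full-rank noise the constants are polynomial in $\sigma^2/\lambda$, which is at least $d$, so we do not expect the bounds to be numerically informative for large networks. We have not verified Assumption~\ref{as:cover} for the architectures used by \citet{busbridge}.

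The lower bounds are worst-case statements. The loss in Theorem~\ref{thm:critical}(b) depends on $T$ and $M$, and the start in Theorem~\ref{thm:example} is close to a basin boundary. We do not know whether the term $\kappa\eta T$ in Theorem~\ref{thm:critical}(a) is necessary, so the threshold for $\eta T^2\gg1+M$ remains open.

\section{Proof of the long-horizon theorem}

We construct a base run on slightly biased data that follows the scaled run. We then show that the biased data are close in law to independent data.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: interpolation.} Define $y_n=(y_n^\theta,y_n^\zeta)$ by $y_0=z_0$ and, for $n_k\le n<n_{k+1}$,
\[
y^\theta_{n+1}=y^\theta_n-\eta\,g(\hat z_k;\xi_n),\qquad y^\zeta_{n+1}=\rho\,y^\zeta_n+(1-\rho)\,\hat\theta_k .
\]
Then $y_{n_k}=\hat z_k$ for every $k$. This is where the exponent in $\rho^{\kappa_k}$ is used. Let $e_n=y_n-\hat z_k$. For $n=n_k+j$ with $0\le j<\kappa_k$,
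\[
\E\big[\|e_n\|^2\mid\hat z_k\big]=\eta^2\big(j^2\|\bar g(\hat z_k)\|^2+j\tr\Sigma(\hat z_k)\big)+(1-\rho^j)^2\|\hat\theta_k-\hat\zeta_k\|^2 .
\]
The right side increases with $j$, and at $j=\kappa_k$ it equals $\E[\|\hat z_{k+1}-\hat z_k\|^2\mid\hat z_k]$. Hence
\begin{equation}\label{eq:lag}
\sum_{n<n_S}\E\|e_n\|^2\le Q .
\end{equation}

\emph{Step 2: biased data.} We build a second sequence $\xi'_n$ recursively, and let $z_n$ solve Equation~\ref{eq:base} with these minibatches. Put
\[
w_n=(u_n,v_n)=z_n-y_n,\qquad s_n=\|u_n\|_{\Sigma(z_n)},\qquad\tau=\inf\{n\le n_S:\|w_n\|>\delta\},
\]
with $\inf\emptyset=\infty$. Let $\cF_n$ be generated by $(\xi_j,\xi_j')_{j<n}$, and define
\[
t_n(\xi)=2K\ip{\eps(z_n;\xi)}{u_n}\,\mathbf 1\{n<\tau\}.
\]
We have $\int t_n\,dP=0$ and $|t_n|\le2K\sigma\delta\le1$, so $(1+t_n)P$ is a probability measure. Given $\cF_n$, draw $(\xi_n,\xi'_n)$ from a maximal coupling of $P$ and $(1+t_n)P$. The $\xi_n$ are independent with law $P$, so $\hat z$ is a true scaled run. On $\{n<\tau\}$,
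\begin{gather}
\E[g(z_n;\xi'_n)\mid\cF_n]=\bar g(z_n)+2K\Sigma(z_n)u_n,\qquad
\Pp(\xi_n\ne\xi'_n\mid\cF_n)=\tfrac12\textstyle\int|t_n|\,dP\le Ks_n,\label{eq:tilt}\\
\KL\big((1+t_n)P\,\|\,P\big)\le\textstyle\int t_n^2\,dP=4K^2s_n^2 .\label{eq:klstep}
\end{gather}

\emph{Step 3: the student.} Fix $n\in[n_k,n_{k+1})$, work on $\{n<\tau\}$, drop the index $n$, and write $\E_n=\E[\,\cdot\mid\cF_n]$. We have $u_{n+1}=u-\eta D$, where $D=g(z;\xi')-g(\hat z_k;\xi)$. Apply Assumption~\ref{as:cover} to the pair $(z,y)$, the Lipschitz bound to the pair $(y,\hat z_k)$, and Equation~\ref{eq:tilt}. This gives
\begin{equation}\label{eq:first}
\ip{u}{\E_nD}\ge(\mu+\nu)\|u\|^2-\nu\|v\|^2+Ks^2-L\|u\|\|e\| .
\end{equation}
For the second moment, write
\[
D=\big[\bar g(z)-\bar g(\hat z_k)\big]+\big[\eps(z;\xi')-\eps(z;\xi)\big]+\big[\eps(z;\xi)-\eps(\hat z_k;\xi)\big].
\]
The middle term vanishes unless $\xi\ne\xi'$, and its norm is at most $2\sigma$. With $r=\|z-\hat z_k\|$, Assumption~\ref{as:reg} yields
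\[
\eta\,\E_n\|D\|^2\le3\eta(L^2+L_1^2)r^2+12\eta\sigma^2Ks+12\eta\sigma Lr .
\]
By the condition on $\eta$ and Young's inequality, the three terms are at most
\[
\frac{\mu r^2}{16},\qquad Ks^2+36\eta^2\sigma^4K,\qquad\frac{\mu r^2}{16}+\frac{576\,\eta^2\sigma^2L^2}{\mu}.
\]
Put $b=36\eta^2\sigma^2(16L^2/\mu+K\sigma^2)$. We use $r^2\le2\|u\|^2+2\|v\|^2+2\|e\|^2$ and $2L\|u\|\|e\|\le\frac\mu2\|u\|^2+\frac{2L^2}\mu\|e\|^2$. Together with Equation~\ref{eq:first}, these give
\begin{equation}\label{eq:student}
\frac{\E_n\|u_{n+1}\|^2-\|u\|^2}{\eta}\le-\Big(2\nu+\frac{5\mu}4\Big)\|u\|^2+\alpha\|v\|^2-Ks^2+\Big(\frac\mu4+\frac{2L^2}\mu\Big)\|e\|^2+b,
\end{equation}
where $\alpha=2\nu+\mu/4\le9L/4$.

\emph{Step 4: the teacher.} We have $v_{n+1}=\rho v+(1-\rho)(u+e^\theta)$. By convexity of the squared norm and Young's inequality,
\begin{equation}\label{eq:teacher}
\frac{\alpha}{1-\rho}\big(\|v_{n+1}\|^2-\|v\|^2\big)\le\Big(\alpha+\frac\mu2\Big)\|u\|^2-\alpha\|v\|^2+\Big(\alpha+\frac{2\alpha^2}\mu\Big)\|e\|^2 .
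\end{equation}
Let $V_n=\|u_n\|^2+\frac{\alpha\eta}{1-\rho}\|v_n\|^2$, and add Equations~\ref{eq:student} and~\ref{eq:teacher}. The terms in $\|v\|^2$ cancel. The coefficient of $\|u\|^2$ is $-\mu/2$, and that of $\|e\|^2$ is at most $(\frac14+2+\frac94+\frac{81}8)L^2/\mu\le15L^2/\mu$. So on $\{n<\tau\}$,
\[
\E_nV_{n+1}\le V_n-\eta Ks_n^2+\eta\Big(\frac{15L^2}\mu\|e_n\|^2+b\Big).
\]
All variables are bounded over finitely many steps, and $V_0=0$. Summing over $n<\tau\wedge n_S$ and using Equation~\ref{eq:lag},
\begin{equation}\label{eq:budget}
\E V_{\tau\wedge n_S}+\eta K\,\E\sum_{n<\tau\wedge n_S}s_n^2\ \le\ \eta\,\cC .
\end{equation}
Since $1-\rho\le\eta\beta$ and $\alpha\ge\mu/4$, we have $\|w_n\|^2\le(1+4\beta/\mu)V_n$. Markov's inequality gives
\begin{equation}\label{eq:exit}
\Pp(\tau\le n_S)\le(1+4\beta/\mu)\,\eta\,\cC/\delta^2 .
\end{equation}

\emph{Step 5: removing the bias.} Let $P'$ be the law of $(\xi'_n)_{n<n_S}$. The conditional law of $\xi'_n$ given $\xi'_0,\dots,\xi'_{n-1}$ is a mixture of the measures $(1+t_n)P$. The chain rule and convexity of relative entropy, with Equations~\ref{eq:klstep} and~\ref{eq:budget}, give
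\begin{equation}\label{eq:kl}
\KL(P'\,\|\,P^{\otimes n_S})\le4K^2\,\E\sum_{n<\tau\wedge n_S}s_n^2\le4K\cC .
\end{equation}
By Pinsker's inequality, on an extension of the probability space there is a sequence with law $P^{\otimes n_S}$ that equals $(\xi'_n)$ except with probability at most $\sqrt{2K\cC}$. It drives a true base run. When the two sequences agree and $\tau>n_S$, this run is within $\delta$ of $\hat z_k$ at every checkpoint. Equation~\ref{eq:exit} completes the proof.
\end{proof}

\begin{lemma}[The teacher moves less than the student]\label{lem:teacher}
Under constant scaling, write $\Delta\hat\theta_k=\hat\theta_{k+1}-\hat\theta_k$, and similarly for $\hat\zeta$. Then $\sum_{k<S}\|\Delta\hat\zeta_k\|^2\le\sum_{k<S}\|\Delta\hat\theta_k\|^2$. If $\|\bar g\|\le G$ and $\|\eps\|\le\sigma$, then $Q\le2\eta T(\kappa^2G^2+\kappa\sigma^2)$.
\end{lemma}
\begin{proof}
With $\hat\rho=\rho^\kappa$, we have $\Delta\hat\zeta_0=0$ and $\Delta\hat\zeta_{k+1}=\hat\rho\,\Delta\hat\zeta_k+(1-\hat\rho)\Delta\hat\theta_k$. Apply convexity of the squared norm, sum over $k$, and divide by $1-\hat\rho$. For the second claim, use $\E\|\Delta\hat\theta_k\|^2\le\eta^2(\kappa^2G^2+\kappa\sigma^2)$ and $\kappa S\le N$.
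\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sde}]
We may assume that $\kappa\eta$ is small, since otherwise the bound exceeds one. Here $\sigma^2$ and $L_1^2$ are $O(1/\eta)$, and $\Sigma\succeq\lambda I$ with $1/\lambda=O(\eta)$. Choose $L$, independent of $\eta$, large enough that $\eta L_1^2\le L/96$. Proposition~\ref{prop:cover}(a) gives $\mu=L$ and $K=O(\eta)$, so the conditions of Theorem~\ref{thm:main} hold. Lemma~\ref{lem:teacher} gives $Q=O(\kappa T)$, and hence $\cC=O(\kappa T)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conc}]
The means of $\Phi$ under the scaled run and the biased run differ by at most $\delta+\Pp(\tau\le n_S)$, which Equation~\ref{eq:exit} bounds. By the Donsker--Varadhan inequality and Equation~\ref{eq:kl}, the means under the biased run and the base run differ by at most $\inf_{t>0}(4K\cC/t+s^2t/2)=s\sqrt{8K\cC}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
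Write $w=(u,v)=z-z'$.

(a) We have $\ip u{\bar g(z)-\bar g(z')}\ge-L\|u\|\|w\|\ge-L\|u\|^2-\frac L2\|v\|^2$, and $K\|u\|_\Sigma^2\ge3L\|u\|^2$.

(b) Here $g=R\,\nabla h+\gamma\theta$, with $R=2h(\theta;x,m)-y-h(\zeta;x,m')$. We have $|R|\le4$ and $\|\nabla h\|\le1$. Moreover $R$ is $3$-Lipschitz in $z$, and $\nabla h$ is $2$-Lipschitz in $\theta$. So $g$ is $12$-Lipschitz and $\|\eps\|\le8$, which gives Assumption~\ref{as:reg}.

Put $p_j=\tanh'\ip{\theta_j}x$ and $t_j=\ip{u_j}x$. Taking the variance first over $y$ and then over $m$,
\begin{equation}\label{eq:dropout}
\|u\|^2_{\Sigma(z)}\ \ge\ \lambda\,\E\ip{\nabla h(\theta)}u^2\ \ge\ \frac\lambda4\,\E\sum_jc_j^2p_j^2t_j^2 .
\end{equation}
Since $|\tanh''|\le2\tanh'$ and $|t_j|\le1/2$, we have $|p_j-\tanh'\ip{\theta'_j}x|\le p_j(e^{2|t_j|}-1)\le4p_j|t_j|$. Therefore
\[
|\ip{\nabla h(\theta)-\nabla h(\theta')}u|\le4\sum_j|c_j|p_jt_j^2\le4\|u\|\Big(\sum_jc_j^2p_j^2t_j^2\Big)^{1/2}.
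\]
Let $R'$ be the value of $R$ at $z'$. By Equation~\ref{eq:dropout},
\begin{align*}
\ip u{\bar g(z)-\bar g(z')}-\gamma\|u\|^2&=\E\big[(R-R')\ip{\nabla h(\theta)}u\big]+\E\big[R'\ip{\nabla h(\theta)-\nabla h(\theta')}u\big]\\
&\ge-\frac{3+32}{\sqrt\lambda}\|u\|_{\Sigma(z)}\|w\|\ \ge\ -K\|u\|^2_{\Sigma(z)}-\frac\gamma4\|w\|^2 .\qedhere
\end{align*}
\end{proof}

\section{Proof of the critical scaling}\label{app:critical}

In the remaining appendices, $a=\kappa\eta$ is the scaled learning rate.

\subsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:critical}(a)]
We may assume that the claimed bound is less than one. Then $\eta\le a\le C_\Lambda^{-2}$. For a large enough polynomial $C_\Lambda$, it follows that $aL\le1/3$, and that Theorem~\ref{thm:main} applies with $\delta=\sqrt\eta$ and the constants of Proposition~\ref{prop:cover}(a).

Along the path $\zeta(t)=\hat\theta_k+e^{-t}(\hat\zeta_k-\hat\theta_k)$ we have $\frac d{dt}f(\hat\theta_k,\zeta(t))=\ip{\nabla_\zeta f}{\hat\theta_k-\zeta(t)}\le\Lambda$. The path reaches $\hat\zeta_{k+1}$ at $t=\kappa\log(1/\rho)$. Moving first the teacher and then the student,
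\[
f(\hat z_{k+1})-f(\hat z_k)\le\Lambda\kappa\log\frac1\rho+\ip{\bar g(\hat z_k)}{\Delta\hat\theta_k}+L\|\Delta\hat\zeta_k\|\|\Delta\hat\theta_k\|+\frac L2\|\Delta\hat\theta_k\|^2 .
\]
Let $X=\sum_k\E\|\Delta\hat\theta_k\|^2$ and $Y=a\sum_k\E\|\bar g(\hat z_k)\|^2$. Sum over $k$, and use $f\ge0$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:teacher}. This gives $Y\le\Lambda(1+M)+\frac32LX$. We also have $X\le aY+\eta T\sigma^2$. Since $aL\le1/3$, we obtain $X\le2a\Lambda(1+M)+2\eta T\sigma^2$, and so
\[
Q\le2\kappa X\le4\Lambda\,\kappa^2\eta\,(1+M)+4\sigma^2\kappa\eta T .
\]
Insert this into Equation~\ref{eq:main}, using $\beta\le1$ and $x\le\sqrt x$ for $x\le1$. If $f$ does not depend on $\zeta$, the teacher does no work and the term $M$ is absent.
\end{proof}

\subsection{Lower bound}

In the example, the student follows a narrow helix, driven by a force that the moving teacher keeps active. The loss does not depend on the radius of the helix. Each straight step along the curve increases the radius, and this drift exceeds the noise when $\kappa\gg\kappa_\star$.

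Fix a smooth $\chi:\R\to[0,1]$ that is $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. For $q\in\R^2$ put
\begin{equation}\label{eq:phi}
\phi(q)=\chi(\|q\|^2)\,q/\|q\|,\qquad\phi(0)=0 .
\end{equation}
This map is smooth, and each of its derivatives is bounded.

\begin{proof}[Proof of Theorem~\ref{thm:critical}(b)]
We write $C'$ for absolute constants that do not depend on the final choice of $C$ and $c$. Put
\[
\ell^2=\frac{1+M}T\le2,\qquad\omega^2=\frac{\eta T}{\ell^2}=\frac{\eta T^2}{1+M}.
\]
We may assume that $\kappa^2\eta(1+M)\ge C$ and $\omega^2\le1/C$, since otherwise there is nothing to prove. As $\eta(1+M)=\ell^4\omega^2\le4/C$, this implies $\kappa\ge C/2\ge200$.

\emph{The problem.} Write $\theta=\ell p$, with $p=(q,x)\in\R^2\times\R$, and let $\ell\bar x$ be the third coordinate of $\zeta$. Let $e(x)=(\cos x,\sin x)$. Let $\Gamma$ be smooth and odd, with $0\le\Gamma'\le1$, with $\Gamma'=1$ on $[-12,12]$, and with $\Gamma'=0$ outside $[-13,13]$. Define
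\[
f(\theta,\zeta)=\ell^2\big(1-\ip{\phi(q)}{e(x)}\big)+13-\Gamma\big(\ell^2(x-\bar x)\big).
\]
The minibatch loss is $f+\ip\xi\theta$, with $\xi$ uniform on the unit sphere of $\R^3$. Start from $p_0=(1,0,0)$. Then $0\le f\le30$, the Hessian of $f$ in $(\theta,\zeta)$ is bounded by an absolute constant, and $\Sigma=I/3$. With $y=\ell^2(x-\bar x)$ we have $\ip{\nabla_\zeta f}{\theta-\zeta}=y\Gamma'(y)\le13$. So the problem is $\Lambda_0$-bounded for an absolute constant $\Lambda_0$.

Dropping hats, the scaled run is
\[
p_{k+1}=p_k+ab_k+m_k,\qquad b_k=\nabla_p\ip{\phi(q_k)}{e(x_k)}+\big(0,0,\Gamma'(\ell^2(x_k-\bar x_k))\big).
\]
Here $\|b_k\|\le C'$ and $|b_k^x|\le2$. The $m_k$ are martingale differences with $\E\|m_k\|^2=a\eta/\ell^2$, so $\sum_{k<S}\E\|m_k\|^2\le\omega^2$.

\emph{Two one-step relations.} Let $s_k=\|q_k\|^2-1$ and $\psi_k=x_k-\arg q_k$. Call $k$ \emph{regular} if $|s_k|\le1/2$ and $\ell^2|x_k-\bar x_k|\le12$. At a regular step $\ip{\phi}{e}=\cos\psi_k$, so $b_k^q=\sin\psi_k\,\nabla\arg q_k$ and $b_k^x=1-\sin\psi_k$. The vector $\nabla\arg q$ is orthogonal to $q$ and has norm $1/\|q\|$. Therefore
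\begin{equation}\label{eq:radius}
s_{k+1}-s_k=a^2\frac{\sin^2\psi_k}{\|q_k\|^2}+2\ip{q_k+ab_k^q}{m_k^q}+\|m_k^q\|^2 .
\end{equation}
To bound $\sin^2\psi_k$ from below on average, let $H(p)=-\ip{\phi(q)}{e(x)}\ip{\phi(q)}{e'(x)}$. This function and its first two derivatives are bounded on $\R^3$, and $H=\frac12\sin2\psi$ when $\|q\|^2\ge1/2$. At a regular step,
\[
\ip{\nabla H(p_k)}{b_k}=\cos2\psi_k\,\big(1-(1+\|q_k\|^{-2})\sin\psi_k\big)\ge1-2\sin^2\psi_k-3|\sin\psi_k|\ge\tfrac12-7\sin^2\psi_k .
\]
Taylor's theorem gives
\begin{equation}\label{eq:H}
H(p_{k+1})-H(p_k)\ge a\big(\tfrac12-7\sin^2\psi_k\big)+\ip{\nabla H(p_k)}{m_k}-C'\big(a^2+\|m_k\|^2\big).
\end{equation}

\emph{A good event.} Let $J=\lfloor\min\{T,1/(5a)\}/a\rfloor\le S$, and put $t=aJ$ and $A=at$. By taking $C$ large and $c$ small, we can make $t$ exceed any absolute constant. Moreover $\frac12\min\{aT,\frac15\}\le A\le\frac15$, so
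\begin{equation}\label{eq:snr}
\frac{\omega^2}{A^2}\le\frac4{\kappa^2\eta\,(1+M)}+100\,\omega^2 .
\end{equation}
Let $\mathcal G$ be the event that, up to step $J$, all partial sums of each of
\[
m_k^x,\qquad2\ip{q_k+ab_k^q}{m_k^q}\mathbf 1\{|s_k|\le\tfrac12\},\qquad\ip{\nabla H(p_k)}{m_k},\qquad\|m_k\|^2
\]
are at most $A/200$ in absolute value. Doob's inequality for the first three and Markov's inequality for the last give $\Pp(\mathcal G^c)\le C'\omega^2/A^2$.

On $\mathcal G$, every $k\le J$ is regular. To see this, note that
\[
x_k-\bar x_k=\sum_{j<k}e^{-a\beta(k-1-j)}(ab_j^x+m_j^x).
\]
The drift part is at most $2\min\{T,a+1/\beta\}\le2(a+2/\ell^2)$ in absolute value. By summation by parts, the noise part is at most $A/100$. Hence $\ell^2|x_k-\bar x_k|\le12$. Induction with Equation~\ref{eq:radius} then gives $|s_k|\le2a^2k+A/100\le1/2$.

\emph{Separation.} On $\mathcal G$, summing Equation~\ref{eq:H} gives $7a\sum_{k<J}\sin^2\psi_k\ge t/2-C'$. For large $t$, this implies $a\sum_{k<J}\sin^2\psi_k\ge t/15$. By Equation~\ref{eq:radius}, the scaled run satisfies
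\[
s_J\ \ge\ \frac23\cdot\frac A{15}-\frac A{200}\ \ge\ \frac A{30}.
\]
Now apply the regularity argument to the first $\kappa J$ steps of the base run, with $\eta$ in place of $a$ and with the same threshold $A/200$. Except with probability $C'\omega^2/A^2$, the base run satisfies
\[
|s_{\kappa J}|\ \le\ 2\eta t+\frac A{100}\ =\ \frac{2A}\kappa+\frac A{100}\ \le\ \frac A{50}.
\]
Under any coupling, both conclusions hold with probability at least $1-C'\omega^2/A^2$. The two values of $\|q\|$ then differ by at least $A/200$, so $\|\hat\theta_J-\theta_{\kappa J}\|\ge\ell A/200$. For large $C$, Equation~\ref{eq:snr} gives $A>200\,\omega$, and thus $\ell A/200>\ell\omega=\sqrt{\eta T}\ge\sqrt\eta$. Equation~\ref{eq:snr} also gives the stated probability.
\end{proof}

\section{Proofs for Progressive Scaling}

\begin{proof}[Proof of Theorem~\ref{thm:progressive}]
Constants here depend only on $g$, $\beta$, $\mathcal Z$ and $\delta$. We may assume that $\kappa_{\rm early}^2\eta T_*$, and hence $\eta$, is small.

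\emph{Trapping.} Fix $z^*\in\mathcal Z$. A step with learning rate $a=\kappa\eta$ has the form $z_{k+1}=\Psi(z_k)+m_k$, where
\[
\Psi(z)=\big(\theta-a\bar g(z),\ \zeta+(1-e^{-\beta a})(\theta-\zeta)\big)
\]
and $m_k$ is a sum of $\kappa$ martingale differences, each of norm at most $\eta\sigma$. Let $A$ be the Jacobian of the mean field at $z^*$. Since $\theta^*=\zeta^*$,
\[
\Psi(z^*+w)-z^*=(I+aA)w+a\,o(\|w\|)+O(a^2\|w\|).
\]
Lyapunov's equation provides an inner product, with norm $|\cdot|$, in which $A$ is negative definite. So there are $\gamma,r_0,a_0\in(0,1)$ such that $|\Psi(z)-z^*|\le(1-\gamma a)|z-z^*|$ whenever $|z-z^*|\le r_0$ and $a\le a_0$. Also, $\Psi-\mathrm{id}$ is $O(a)$-Lipschitz.

Define $R_0=0$ and $R_{k+1}=(1-a)R_k+m_k$, and put $\tilde z_k=z_k-R_k$. Then
\[
\tilde z_{k+1}=\Psi(\tilde z_k)+\big[\Psi(z_k)-\Psi(\tilde z_k)-R_k\big]+aR_k .
\]
As long as $|\tilde z_k-z^*|\le r_0$, it follows that $|\tilde z_{k+1}-z^*|\le(1-\gamma a)|\tilde z_k-z^*|+C_1a|R_k|$ for a constant $C_1\ge1$. Choose $r_1\le r_0$ so that $|w|\le2r_1$ implies $\|w\|\le\delta/2$. Suppose that the run starts within $r_1$ of $z^*$ in the norm $|\cdot|$, and that $|R_k|\le\gamma r_1/C_1$ for all $k$. By induction $|\tilde z_k-z^*|\le r_1$, and so $\|z_k-z^*\|\le\delta/2$ for all $k$.

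Each $R_k$ is a sum of bounded martingale differences, and the squares of their bounds add up to at most $\kappa\eta^2\sigma^2/a=\eta\sigma^2$. Apply the Azuma--Hoeffding inequality to each coordinate, and take a union bound over at most $T/\eta$ steps. After adjusting $c$, the condition on $R_k$ fails with probability at most $CTe^{-c/\eta}$.

\emph{The two stages.} Choose $r\le\min\{\delta,\delta_0\}$ with $2K\sigma r\le1$, so small that for each $z^*\in\mathcal Z$ the bound $\|w\|\le2r$ implies $|w|\le r_1$. In the first stage, Lemma~\ref{lem:teacher} gives $\cC=O(\kappa_{\rm early}^2\eta T_*)$. By Theorem~\ref{thm:main}, the two runs can be coupled to be within $r$ of each other at all checkpoints up to $N_*$, except with probability $C\kappa_{\rm early}\sqrt{\eta T_*}$. Except with a further probability $p$, both are then within $2r$ of the same $z^*$. Continue both runs with fresh minibatches, and apply the trapping estimate with $a=\eta$ and with $a=\kappa_{\rm late}\eta$.
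\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
\emph{The problem.} With $\phi$ as in Equation~\ref{eq:phi}, let $f(\theta)=W(\|\theta\|^2)-c_0\ip{\phi(\theta)}{(0,1)}$. Here $W'$ is Lipschitz, $|W'|\le1/4$, and
\[
W'(x)=\tfrac14\ \text{ on }[0,\tfrac12],\qquad W'(x)=\frac{1-x}{4x}\ \text{ on }[\tfrac12,\tfrac32],\qquad W'(x)=0\ \text{ on }[2,\infty).
\]
Choose $c_0\in(0,1/200]$ with $c_0\sup\|D\phi\|\le1/200$, and let $\sigma_0=c_0/4$. For $\sigma\le\sigma_0$ we have $\|g\|\le1$. We treat both parts together by taking $\theta_0=(\sqrt{1-\varrho},0)$ with $4\eta\le\varrho\le1/10$.

\emph{The radius.} Consider a run with constant scaling and $a\le1/20$. The base run is the case $a=\eta$. Let $g_k$ be the averaged gradient at step $k$, and let $\bar\eps_k$ be its noise. Let $s_k=\|\theta_k\|^2-1$, and let $\tau$ be the first step with $|s_k|>1/2$. For $k<\tau$ we have $\ip{\theta_k}{\nabla f(\theta_k)}=-s_k/2$, and so
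\begin{equation}\label{eq:ring}
s_{k+1}=(1+a)s_k-2a\ip{\theta_k}{\bar\eps_k}+a^2\|g_k\|^2 .
\end{equation}
Hence, for $k\le\tau$,
\[
(1+a)^{-k}s_k=-\varrho+U_k+D_k,\qquad D_k=a^2\sum_{j<k}(1+a)^{-j-1}\|g_j\|^2\in[0,a],
\]
where $U$ is a martingale stopped at $\tau$. Its variance is at most $(6a^2\sigma^2/\kappa)\sum_{j\ge1}(1+a)^{-2j}\le3\eta\sigma^2$. By Doob's inequality, $\sup_k|U_k|\le\varrho/4$ except with probability $48\sigma^2\eta/\varrho^2$. We work on this event.

\emph{The base run goes inwards.} Here $D_k\le\eta\le\varrho/4$, so $s_k\le-(1+\eta)^k\varrho/2$ for $k\le\tau$. The run therefore reaches $\|\theta\|^2<1/2$ by time $2\log(1/\varrho)+\eta$. In this disc $\|\theta_{k+1}\|\le(1-\eta/2)\|\theta_k\|+\eta/100$. So $\|\theta\|\le1/2$ at all times after $t_0=2\log(1/\varrho)+3$.

\emph{The scaled run goes outwards.} Let $k_0=\lfloor1/(10a)\rfloor\ge1/(20a)$. For $k\le k_0$ we have $\|\theta_k-\theta_0\|\le1/10$. Thus $\tau>k_0$, and for these $k$ the tangential part of $\nabla f(\theta_k)$ has norm at least $3c_0/4$, so $\|g_k\|\ge c_0/2$. It follows that $D_k\ge c_1a$ for $k_0\le k\le\tau$, where $c_1=c_0^2/100$. If $c_1a\ge2\varrho$, then $s_k\ge(1+a)^k\varrho/2$ for $k_0\le k\le\tau$, and the run reaches $s>1/2$ before time $t_0$.

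The set $\{s\ge1/4\}$ is never left. For $s_k\in[1/4,1/2]$, Equation~\ref{eq:ring} gives $s_{k+1}\ge s_k$. For $s_k>1/2$, we have $\|\theta_{k+1}\|\ge\sqrt{3/2}-a\ge\sqrt{5/4}$. So $\|\hat\theta\|\ge1$ at all times after $t_0$.

\emph{Conclusion.} If $T\ge t_0+1$ and $2\varrho/c_1\le a\le1/20$, we have shown that $\Err(1/4)\ge1-96\sigma^2\eta/\varrho^2$. Taking $\sigma=0$ and $\varrho=4\eta$ proves (b). Taking $\sigma=\sigma_0\le1/800$ and $\varrho=\sqrt\eta$ proves the first claim of (a).

For the second claim we apply Theorem~\ref{thm:progressive}, whose assumptions hold by Proposition~\ref{prop:cover}(a). On $\{\|\theta\|\le1/2\}$ we have $\nabla f=\theta/2$, so $z^*=0$ is a stable equilibrium. With probability at least $1-10^{-4}$, the base run has stayed in $\{\|\theta\|\le1\}$ and entered this invariant disc by time $t_0=\log(1/\eta)+3$. Conditionally on that, it then follows a stable linear recursion, and $\E\|z\|^2=O(e^{-t/2}+\eta)$ after a further time $t$.

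Let $\kappa_{\rm early}=\lfloor c'(\eta\log(1/\eta))^{-1/2}\rfloor$ and $\kappa_{\rm late}=\lfloor c'/\eta\rfloor$, for a small constant $c'$. Let $N_*$ be the first multiple of $\kappa_{\rm early}$ with $\eta N_*\ge2\log(1/\eta)$. Markov's inequality gives $p\le10^{-4}+o(1)$ as $\eta\to0$. Theorem~\ref{thm:progressive} then yields $\Err(1/4)\le0.1$ for $T\le e^{c/\eta}$, once $c'$, $c$ and $\eta$ are small. The number of steps is at most $N_*/\kappa_{\rm early}+N/\kappa_{\rm late}=O(\eta^{-1/2}\log^{3/2}(1/\eta)+T)$.
\end{proof}

\end{document}
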